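# The Exact Price of Averaging N Out of M Gaussian Linear Regression Models

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much model averaging gains over model selection in out-of-sample prediction. Consider $n$ observations from a centered Gaussian law with arbitrary unknown covariance, and $M$ fixed linear predictors, none of which need be correct. A combination of at most $N$ predictors is asked to predict within a factor $c$ of the best one, at a fixed confidence level. We prove that the smallest attainable factor, in the worst case over the predictors and the covariance, satisfies

$$\log c-\frac1N\Big(1-\frac1c\Big)=\{2+o(1)\}\frac{\log M}{n}$$

as $\min(n,M)\to\infty$. This holds uniformly in $N$, with no relation between $n$ and $M$. Selection is the case $N=1$, and unrestricted averaging has $c=M^{\{2+o(1)\}/n}$. For Gaussian subset regression with model complexity $O(n)$, the population version of the extended BIC is consequently an attainable prediction error to first order, with no eigenvalue bound. When $\log M=o(n)$ and $N\ge2$, the resulting constant $2N/(N-1)$ is also exact for sub-Gaussian classes of nonlinear predictors with a known variance bound.

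**Key words and phrases:** Aggregation, extended BIC, model averaging, model selection, oracle inequality, sequential weights.

## Section 1: Introduction

In high dimensional regression, the number of candidate models is often exponential in the sample size. Lan et al. (2018) proposed sequential model averaging (SMA) for this setting. It repeatedly averages univariate fits, with weights based on the extended BIC of Chen and Chen (2008). They proved consistency under regularity conditions that include $\log p=o(n)$. In their simulations, which reach $n=100$ and $p=10{,}000$, SMA generally has a higher out-of-sample $R^2$ than selection methods.

That work raises three questions. How large is the out-of-sample advantage of averaging over selection? How many models must be averaged to obtain it? Does the penalty $2\log p$ per variable describe the prediction error that can actually be attained?

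The theory of aggregation answers the first two questions up to unspecified constants, when $\log M$ is at most a small multiple of $n$. The optimal excess error has order $\log M/n$ (Tsybakov, 2003), while selectors can only guarantee $(\log M/n)^{1/2}$ (Juditsky, Rigollet and Tsybakov, 2008). The fast rate holds with high probability for the procedures of Audibert (2007), Lecué and Mendelson (2009), Lecué and Rigollet (2014) and Mendelson (2017). Two models suffice for this rate (Audibert, 2007; Gaïffas and Lecué, 2011), so rates cannot distinguish $N=2$ from $N=\infty$. For fixed designs, Dai, Rigollet and Zhang (2012) obtained the explicit leading term $4\sigma^2\log M/n$ with high probability. Høgsgaard, Rebeschini and Wegel (2026) showed that exponential weights at a sufficiently high temperature are rate optimal in expectation. A separate literature compares the oracle risks of averaging and selection (Peng and Yang, 2022; Cui and Yang, 2026).

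More is known when a $k$-sparse model is correct. Verzelen (2012) showed that the minimax risk grows exponentially in $k\log(p/k)/n$, without matching constants. For independent Gaussian covariates, Su and Candès (2016) found the sharp constant when this ratio vanishes. Reeves, Xu and Zadik (2019) found a sharp recovery threshold for binary coefficients. These results do not cover misspecified candidates.

We answer all three questions for Gaussian data with arbitrary covariance. The formula in the abstract gives the exact price for each number $N$ of averaged models. When $\log M=o(n)$, it shows that the best two-model rule pays exactly twice as much as unrestricted averaging. When $\log M\asymp n$, it gives the limiting ratio to the oracle. To our knowledge, neither these constants for $N\ge2$ nor their dependence on $N$ were known.

The procedure is assembled from known parts. It uses tempered versions of the sequential weights of Yang (2001), which are progressive mixtures (Catoni, 2004). It also uses Q-aggregation with an entropy penalty (Dai, Rigollet and Zhang, 2012) and Maurey's sampling argument (Pisier, 1981). The main new ingredient is Lemma 3, which bounds a tempered mixture of Gaussian likelihoods by the error of an $N$-model average, with no loss in the constant. The sequential weights then serve as the prior for Q-aggregation, so that the constants of the latter multiply only a negligible term.

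The rest of the paper is organized as follows. Section 2 introduces the conditions and the procedure, and Section 3 states the results. Sections 4 and 5 contain the lemmas and the proofs. Section 6 concludes.

## Section 2: Conditions and the Averaging Procedure

### 2.1. Notation and conditions

Let $(X_i,Y_i)$, $1\le i\le n$, be independent copies of $(X,Y)\in\mathbb R^p\times\mathbb R$. Let $f_1,\dots,f_M$ be fixed candidate predictors. The prediction error of $f$ is $V(f)=E\{Y-f(X)\}^2$; for an estimator it is computed conditionally on the data. Write $e_m=Y-f_m(X)$ and $V_m=V(f_m)$.

Let $\mathcal E$ be the linear span of the $e_m$, with $\langle g,h\rangle=E(gh)$ and $\|g\|^2=Eg^2$. The value of $g\in\mathcal E$ at observation $i$ is $g(i)$. We use one of the following two conditions.

**(C1)** $(X,Y)$ is a centered Gaussian vector, each $f_m$ is linear, and each $V_m>0$.

**(C2)** There are known constants $K\ge1$ and $\sigma>0$ with the following properties. First, $E|g|^k\le(K\sqrt k\,\|g\|)^k$ for all $g\in\mathcal E$ and $k\ge2$. Second, the error $e_*$ of a best candidate satisfies $\|e_*\|^2\le K\sigma^2$ and
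$$E(e_*^2g^2)\le\sigma^2\|g\|^2+K\langle e_*,g\rangle^2$$
for all $g$ in the span of the differences $e_m-e_{m'}$.

Condition (C1) places no restriction on correlations. Condition (C2) allows nonlinear candidates and is used only in Theorem 5. Its last inequality holds, for example, if $E(e_*^2\mid X)\le\sigma^2$.

For $N\in\{1,2,\dots,\infty\}$, an *$N$-combination* is an estimator $\widehat f=\sum_m\widehat w_mf_m$ with at most $N$ nonzero weights. The weights may be any real numbers, and may be randomized. We set $1/\infty=0$.

For $0\le\gamma\le1$, $c\ge1$ and $y\ge0$, define
$$\Phi_\gamma(c)=\log c-\gamma(1-1/c),\qquad \varphi_\gamma(y)=\Phi_\gamma(e^y),\qquad c_N=\Phi_{1/N}^{-1}.$$
The derivative $\varphi_\gamma'(y)=1-\gamma e^{-y}$ is increasing and concave, with values in $[1-\gamma,1]$. Moreover,
$$\log c-1\le\Phi_\gamma(c)\le\log c,\qquad \Phi_\gamma(c)\ge(1-\gamma)(1-1/c)+\tfrac12(1-1/c)^2.\tag{2.1}$$

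For a probability vector $u$, put
$$e_u=\sum_mu_me_m,\qquad D(u)=\sum_mu_m\|e_m-e_u\|^2,\qquad Q_\gamma(u)=\|e_u\|^2+\gamma D(u).$$
Equivalently, $Q_\gamma(u)=(1-\gamma)\|e_u\|^2+\gamma\sum_mu_mV_m$. The number $Q_{1/N}(u)$ is the expected error of the average of $N$ candidates drawn independently from $u$. For any $r\in\mathcal E$ and $g_m=e_m-r$, expanding squares gives
$$Q_\gamma(u)=\|r\|^2+\sum_mu_m\{2\langle r,g_m\rangle+\gamma\|g_m\|^2\}+(1-\gamma)\|e_u-r\|^2.\tag{2.2}$$
For $0\le\omega\le1$, we also have
$$Q_\gamma\{(1-\omega)u+\omega u'\}=(1-\omega)Q_\gamma(u)+\omega Q_\gamma(u')-(1-\gamma)\omega(1-\omega)\|e_u-e_{u'}\|^2.\tag{2.3}$$
Inequalities between vectors are coordinatewise, and KL denotes the Kullback–Leibler divergence.

### 2.2. The procedure

Fix $\epsilon\in(0,1)$, $A\ge1$ and a positive probability vector $\pi$. Let $L_m=\log(1/\pi_m)$. For $N=1$, select the candidate that minimizes $c_1(2L_m/n)\sum_{i=1}^ne_m(i)^2$.

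For $N\ge2$, set
$$\eta=\epsilon/100,\quad \nu=1/N+2\eta,\quad \tau=1/N+3\eta,\quad n_0=\lceil\eta n\rceil,\quad n_1=n-3n_0,$$
$$R_0=e^{1+2(A+1)/\eta},\quad R=R_0^5,\quad K_0=4,\quad \lambda=\frac{\eta n_0}{36K_0R}.$$
Note that $3\eta\le\tau\le0.53$. Split the sample into four folds of sizes $n_0,n_1,n_0,n_0$. Let $\langle g,h\rangle_{(k)}$ be the average of $g(i)h(i)$ over fold $k$.

**Stage 1 (screening).** Compute $v_m=\langle e_m,e_m\rangle_{(1)}$ and $v=\min_mv_m$. Retain $\mathcal M=\{m:v_m\le R_0^3v\}$. Rescale all errors by a common factor so that $v=R_0$. All later weight vectors are supported on $\mathcal M$.

**Stage 2 (sequential weights).** Number the observations of fold 2 by $1,\dots,n_1$. Let
$$\ell_m=v_m^{-1/2}\exp\{-e_m^2/(2v_m)\},\qquad \mathcal K=\{1-\tau+j\eta:j=0,1,\dots\}\cap(0,1).$$
For $\kappa\in\mathcal K$ and $i\le n_1$, define the probability vector $w^{\kappa,i}_m\propto\pi_m\prod_{l<i}\ell_m(l)^\kappa$. Let $\pi'$ be $\pi$ renormalized on $\mathcal M$, and put
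$$\bar w=\frac12\pi'+\frac1{2|\mathcal K|n_1}\sum_{\kappa,i}w^{\kappa,i}.$$

**Stage 3 (correction).** Let $\widehat Q_\nu$ be $Q_\nu$ computed with $\langle\cdot,\cdot\rangle_{(3)}$. Let $\widehat u$ minimize
$$\widehat Q_\nu(u)+2\lambda^{-1}\mathrm{KL}(u\|\bar w).$$
If $N=\infty$, output $\widehat f=\sum_m\widehat u_mf_m$.

**Stage 4 (reduction to $N$ models).** For $\mathbf m=(m_1,\dots,m_N)\in\mathcal M^N$, define
$$g_{\mathbf m}=N^{-1}\sum_je_{m_j}-e_{\widehat u},\qquad \widehat H_{\mathbf m}=\langle g_{\mathbf m},\,2e_{\widehat u}+(1+\eta)g_{\mathbf m}\rangle_{(4)}.$$
Draw $\mathbf m$ with probability proportional to $\exp(-\lambda\widehat H_{\mathbf m})\prod_j\widehat u_{m_j}$. Output $\widehat f=N^{-1}\sum_jf_{m_j}$.

## Section 3: Theoretical Results

Fix $\alpha\in(0,1)$. Let $\mathcal R_N(n,M)$ be the infimum of the numbers $c\ge1$ with the following property. For every $p$ and every list of $M$ linear candidates, some $N$-combination satisfies
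$$P\{V(\widehat f)\le c\min_mV_m\}\ge1-\alpha$$
under every law obeying (C1).

**Theorem 1.** *As $\min(n,M)\to\infty$, uniformly in $1\le N\le\infty$,*
$$\log\mathcal R_N(n,M)-\frac1N\Big\{1-\frac1{\mathcal R_N(n,M)}\Big\}=\{2+o(1)\}\frac{\log M}{n}.$$

**Remark 1.** If $\log M=o(n)$, Theorem 1 gives
$$\mathcal R_1-1\sim2\sqrt{\frac{\log M}n},\qquad \mathcal R_N-1\sim\frac{2}{1-1/N}\,\frac{\log M}n\quad(N\ge2).$$
Hence no bounded number of models attains the optimal constant $2$. If $2\log M/n\to t\in(0,\infty)$, then $\mathcal R_N\to c_N(t)$ for each fixed $N$. The ratio $t=0.184$ corresponds to $n=100$ and $M=10{,}000$. At this ratio, the limits for $N=1,2,5,\infty$ are $1.96$, $1.38$, $1.25$ and $1.20$.

Theorem 1 follows from the next two finite sample results.

**Theorem 2.** *Assume (C1). If $N\ge2$, assume also that $\max_mL_m\le An$. There is a constant $C$, depending only on $(\epsilon,A)$, such that for $1\le x\le n/C$ the estimator of Section 2.2 satisfies, with probability at least $1-e^{-x}$,*
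$$V(\widehat f)\le\min_m\;V_m\,c_N\Big(\frac{(2+\epsilon)L_m+Cx}{n}\Big).\tag{3.1}$$

**Theorem 3.** *Let $p=M$ and let $f_m$ be the $m$-th coordinate function. For each $\epsilon\in(0,1)$ there is a constant $C_\epsilon$ such that the following hold for all $n$, $M$, $N$ and every $N$-combination $\widehat f$.*

*(i) For every $\mathcal J\subset\{1,\dots,M\}$ with $|\mathcal J|\ge2$, some law obeying (C1) has*
$$P\Big\{V(\widehat f)>c_N\Big(\frac{(2-\epsilon)\log|\mathcal J|}n\Big)\min_{m\in\mathcal J}V_m\Big\}\ge1-\frac{C_\epsilon}{\log|\mathcal J|}.$$

*(ii) Let $L'_1,\dots,L'_M\ge0$. Suppose that $V(\widehat f)\le\min_mV_m\,c_N(2L'_m/n)$ with probability at least $1/2$ under every law obeying (C1). Then $\sum_me^{-(1+\epsilon)L'_m}\le C_\epsilon$.*

**Remark 2.** Part (ii) shows that, to first order, every guarantee of the form (3.1) comes from a prior. Also, Theorem 3 allows arbitrary real weights, whereas Theorem 2 uses equal weights when $N<\infty$, with repeated candidates allowed. Thus neither unequal weights nor dropping the sum-to-one constraint improves the worst case to first order.

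We next consider subset regression. For $S\subset\{1,\dots,p\}$, let $V_S$ be the smallest prediction error of a linear function of the covariates in $S$. Let $\mathcal S$ consist of all $S$ with $|S|\le\epsilon n/40$ and $\log\binom p{|S|}\le An$.

**Theorem 4.** *Let $(X,Y)$ be centered Gaussian with any nonsingular covariance matrix. For each $N$ there is an $N$-combination of subset least squares fits, computed on a subsample, with the following property. For a constant $C=C(\epsilon,A)$ and $1\le x\le n/C$, with probability at least $1-e^{-x}$,*
$$V(\widehat f)\le\min_{S\in\mathcal S}V_S\,c_N\Big(\frac{(2+\epsilon)\log\binom p{|S|}+C(|S|+x)}n\Big).$$

**Remark 3.** For $N=\infty$ this reads
$$n\log V(\widehat f)\le\min_{S\in\mathcal S}\Big\{n\log V_S+(2+\epsilon)\log\binom p{|S|}+C|S|\Big\}+Cx.$$
The expression in braces has the form of the extended BIC, with the population residual variance in place of the sample one. No subset model need be correct. Theorem 3 shows that the coefficient $2$ cannot be lowered, even for univariate models.

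The last result shows that the constants for $N\ge2$ in Remark 1 do not depend on Gaussianity.

**Theorem 5.** *Assume (C2), and let $2\le N\le\infty$ and $\epsilon\in(0,1)$. There are an $N$-combination $\widehat f$ and a constant $C=C(\epsilon,K)$ such that, if $x\ge1$ and $\log M+x\le n/C$, then with probability at least $1-e^{-x}$,*
$$V(\widehat f)\le\min_mV_m+\frac{\sigma^2}n\Big\{\frac{2+\epsilon}{1-1/N}\log M+Cx\Big\}.$$

The laws constructed for Theorem 3 obey (C2) with $\sigma^2=\min_mV_m=1$ and $K=2$. Hence, for $K\ge2$, the constant in Theorem 5 is exact when $M\to\infty$ and $\log M=o(n)$.

## Section 4: Useful Lemmas

We use four lemmas. The first collects standard facts, and the second is a first order condition. Lemma 3 is the source of the exact constant. Lemma 4 adapts the analysis of Q-aggregation to Stages 3 and 4.

**Lemma 1.** *(i) If $g,h\in\mathcal E$ and $|\mu|\,\|g\|\|h\|\le1/K_0$, then*
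$$E\exp\{\mu(gh-\langle g,h\rangle)\}\le\exp(K_0\mu^2\|g\|^2\|h\|^2).$$
*Here $K_0=4$ under (C1), and $K_0$ depends only on $K$ under (C2).*

*(ii) The probability that $\chi^2_k/k\le s$ for $s\le1$, or that $\chi_k^2/k\ge s$ for $s\ge1$, is at most $\exp\{-k(s-1-\log s)/2\}$. In addition, $P(|\chi^2_k-k|>2\sqrt{kx}+2x)\le2e^{-x}$.*

**Proof of Lemma 1.** Under (C1), $gh$ has the law of $\|g\|\|h\|\{(1+\rho)\xi_1^2-(1-\rho)\xi_2^2\}/2$. Here $\rho$ is the correlation of $g$ and $h$, and $\xi_1,\xi_2$ are independent $N(0,1)$. Part (i) follows from $Ee^{s(\xi_1^2-1)}\le e^{2s^2}$ for $|s|\le1/4$. Under (C2), it follows from Lemma 2.7.7 and Proposition 2.7.1 of Vershynin (2018). Part (ii) consists of Chernoff's bound and Lemma 1 of Laurent and Massart (2000). ∎

**Lemma 2.** *Let $u$ minimize $Q_\gamma$ over a convex set of probability vectors. Put $q_m=2\langle e_u,e_m-e_u\rangle+\gamma\|e_m-e_u\|^2$. Then $\sum_mu'_mq_m\ge\gamma D(u)$ for every $u'$ in that set.*

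**Proof of Lemma 2.** By (2.2) with $r=e_u$, the derivative of $Q_\gamma$ at $u$ towards $u'$ is $\sum_m(u'_m-u_m)q_m$. It is nonnegative, and $\sum_mu_mq_m=\gamma D(u)$. ∎

**Lemma 3.** *Assume (C1) and $1\le V_m\le R$ on $\mathcal M$. Let $w$ be a probability vector on $\mathcal M$, and let $u$ minimize $Q_\tau$ among the probability vectors with $u\le(R/\tau)w$. Let $z\in\mathcal E$ satisfy $\|z\|=1$ and $e_u=\|e_u\|z$. Then, for all $\kappa\in(0,1)$ and all fixed positive numbers $v_m$,*
$$E\Big\{e^{(1-\tau)z^2/2}\sum_mw_m\ell_m^\kappa\Big\}\le\Big(\frac{1-\kappa}\tau\Big)^{(1-\kappa)/2}Q_\tau(u)^{-\kappa/2}.$$

**Proof of Lemma 3.** Put $B_m=\tau V_m+(1-\tau)\langle e_m,z\rangle^2$, so that $\tau\le B_m\le R$. The proof has two steps.

STEP I. Write $e_m=\langle e_m,z\rangle z+e_m^\perp$, where $e_m^\perp$ is independent of $z$. Multiplying the density of $z$ by $e^{(1-\tau)z^2/2}$ gives $\tau^{-1/2}$ times the $N(0,1/\tau)$ density. Under this new law, $e_m$ is $N(0,B_m/\tau)$. Hence
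$$E\{e^{(1-\tau)z^2/2}\ell_m^\kappa\}=v_m^{-\kappa/2}(\tau+\kappa B_m/v_m)^{-1/2}.$$
The weighted arithmetic–geometric mean inequality gives
$$\tau+\kappa B_m/v_m\ge\{\tau/(1-\kappa)\}^{1-\kappa}(B_m/v_m)^\kappa.$$
The expectation is therefore at most $\{(1-\kappa)/\tau\}^{(1-\kappa)/2}B_m^{-\kappa/2}$.

STEP II. Since $\langle e_m,z\rangle^2\ge2\langle e_m,e_u\rangle-\|e_u\|^2$, we have $B_m\ge\|e_u\|^2+q_m$, with $q_m$ as in Lemma 2 for $\gamma=\tau$. The probability vector $u'_m\propto w_m/B_m$ satisfies $u'\le(R/\tau)w$. By Lemma 2,
$$\Big(\sum_mw_m/B_m\Big)^{-1}=\sum_mu'_mB_m\ge\|e_u\|^2+\tau D(u)=Q_\tau(u).$$
Jensen's inequality then gives
$$\sum_mw_mB_m^{-\kappa/2}\le\Big(\sum_mw_m/B_m\Big)^{\kappa/2}\le Q_\tau(u)^{-\kappa/2}.$$
Together with Step I, this proves the lemma. ∎

**Lemma 4.** *Assume (C1) or (C2), and condition on folds 1 and 2. Suppose that $V_m\le R$ on $\mathcal M$, that $\bar w$ is any positive probability vector on $\mathcal M$, and that $\lambda=\eta n_0/(36K_0R)$. For each fixed probability vector $u^*$ on $\mathcal M$, the output of Stages 3 and 4 satisfies, with probability at least $1-4e^{-x}$,*
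$$V(\widehat f)\le Q_\tau(u^*)+\{2\,\mathrm{KL}(u^*\|\bar w)+4x\}/\lambda.$$

**Proof of Lemma 4.** Suppose that $\|g\|\le2\sqrt R$ and $\|h\|\le6\sqrt R$. For $k=3,4$, Lemma 1(i) with $\mu=\pm\lambda/n_0$ gives
$$E\exp\big[\pm\lambda\{\langle g,h\rangle_{(k)}-\langle g,h\rangle\}-\lambda\eta\|g\|^2\big]\le1.\tag{4.1}$$
We treat the two stages in turn.

STEP I. Let $r=e_{u^*}$ and $g_m=e_m-r$. Put $G(u)=\sum_mu_m\|g_m\|^2=D(u)+\|e_u-r\|^2$. By (2.2),
$$F(u):=Q_\nu(u)-\|r\|^2+(1-\nu)\|e_u-r\|^2=\sum_{m,m'}u_mu_{m'}\langle g_m,\,2r+\nu g_m+2(1-\nu)g_{m'}\rangle.$$
Inequality (4.1) applies to each inner product in this sum. Let $\widehat F$ be the fold 3 version of $F$.

Compare the objective of Stage 3 at $\widehat u$ and at $(1-\omega)\widehat u+\omega u^*$. Use the sample version of (2.3) and the convexity of KL, divide by $\omega$, and let $\omega\downarrow0$. This gives
$$\widehat F(\widehat u)+2\lambda^{-1}\mathrm{KL}(\widehat u\|\bar w)\le\widehat F(u^*)+2\lambda^{-1}\mathrm{KL}(u^*\|\bar w).\tag{4.2}$$

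Next, average (4.1) over $(m,m')\sim\bar w\otimes\bar w$ and apply Markov's inequality. Then use the entropy inequality $\int h\,d\rho\le\mathrm{KL}(\rho\|\rho_0)+\log\int e^h\,d\rho_0$ with $\rho=u\otimes u$ and $\rho_0=\bar w\otimes\bar w$. With probability at least $1-e^{-x}$, simultaneously for all $u$,
$$F(u)-\eta G(u)\le\widehat F(u)+\{2\,\mathrm{KL}(u\|\bar w)+x\}/\lambda.\tag{4.3}$$
By (4.1), Jensen's inequality and Markov's inequality, we also have, with probability at least $1-e^{-x}$,
$$\widehat F(u^*)\le F(u^*)+\eta G(u^*)+x/\lambda.\tag{4.4}$$
Since $\nu+\eta=\tau\le1$, we have $F(\widehat u)-\eta G(\widehat u)\ge Q_{\nu-\eta}(\widehat u)-\|r\|^2$ and $F(u^*)+\eta G(u^*)=Q_\tau(u^*)-\|r\|^2$. Thus (4.2)–(4.4) yield
$$Q_{\nu-\eta}(\widehat u)\le Q_\tau(u^*)+\{2\,\mathrm{KL}(u^*\|\bar w)+2x\}/\lambda.\tag{4.5}$$
This proves the lemma when $N=\infty$.

STEP II. Let $N<\infty$, and condition also on fold 3. Put $r=e_{\widehat u}$ and $\Pi=\widehat u^{\otimes N}$, and let $Z=\sum_{\mathbf m}\Pi_{\mathbf m}\exp(-\lambda\widehat H_{\mathbf m})$. The mean of $\widehat H_{\mathbf m}$ is
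$$H_{\mathbf m}=\|r+g_{\mathbf m}\|^2-\|r\|^2+\eta\|g_{\mathbf m}\|^2.$$
By (4.1),
$$E\big[Ze^{\lambda\{V(\widehat f)-\|r\|^2\}}\big]=\sum_{\mathbf m}\Pi_{\mathbf m}E\,e^{\lambda(H_{\mathbf m}-\widehat H_{\mathbf m}-\eta\|g_{\mathbf m}\|^2)}\le1.$$
Jensen's inequality gives $-\log Z\le\lambda\sum_{\mathbf m}\Pi_{\mathbf m}\widehat H_{\mathbf m}$. Apply Markov's inequality, and then argue as in (4.4). With probability at least $1-2e^{-x}$,
$$V(\widehat f)-\|r\|^2\le\sum_{\mathbf m}\Pi_{\mathbf m}(H_{\mathbf m}+\eta\|g_{\mathbf m}\|^2)+\frac{2x}\lambda=\frac{1+2\eta}ND(\widehat u)+\frac{2x}\lambda.$$
Since $(1+2\eta)/N\le\nu-\eta$, we obtain $V(\widehat f)\le Q_{\nu-\eta}(\widehat u)+2x/\lambda$. Combining this with (4.5) completes the proof. ∎

## Section 5: Proofs of Theorems 1–5

In the upper bounds it suffices to obtain a failure probability of at most an absolute constant times $e^{-x}$. Replacing $x\ge1$ by a constant multiple of $x$ and enlarging $C$ then gives the stated form. Since $1\le x\le n/C$, we may also take $n$ to be large and $x/n$ to be small.

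**Proof of Theorem 1:** Apply Theorem 2 with uniform $\pi$, $A=2/\epsilon$ and $x=\max\{1,\log(1/\alpha)\}$. If $\log M>An$, use the selector instead. It is an $N$-combination for every $N$, and (2.1) gives
$$\Phi_{1/N}\le\Phi_1+1\le\Phi_1+\epsilon\log M/n.$$
In both cases $\Phi_{1/N}(\mathcal R_N)\le\{(2+2\epsilon)\log M+Cx\}/n$ for large $n$. Theorem 3(i) gives $\Phi_{1/N}(\mathcal R_N)\ge(2-\epsilon)\log M/n$ for large $M$. The constants do not depend on $N$, and $\epsilon$ is arbitrary. ∎

**Proof of Theorem 2:** Let $m^*$ attain the minimum in (3.1). Denote its error, prediction error and complexity by $e_*$, $V_*$ and $L$. Step I treats $N=1$, and Steps II–V treat $N\ge2$.

STEP I (selection). Let $\widehat V_m=n^{-1}\sum_ie_m(i)^2$. By Lemma 1(ii), $P(V_m\ge c\widehat V_m)\le e^{-n\Phi_1(c)/2}$. Hence, with probability at least $1-3e^{-x}$,
$$V_m\le\widehat V_m\,c_1\{2(L_m+x)/n\}\ \text{ for all }m,\qquad \widehat V_{m^*}\le V_*e^{4\sqrt{x/n}}.$$
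The function $\log c_1=\varphi_1^{-1}$ is concave and vanishes at zero, so it is subadditive. Also $\log c_1(2x/n)\le C\sqrt{x/n}$. By the definition of the selector,
$$\log\{V(\widehat f)/V_*\}\le y+h,\qquad y=\log c_1(2L/n),\quad h=C\sqrt{x/n}.$$
We have $\varphi_1''\le1$, and $(\varphi_1')^2\le2\varphi_1$ by (2.1). Therefore
$$\varphi_1(y+h)\le\varphi_1(y)+\varphi_1'(y)h+h^2/2\le(1+\epsilon/2)\varphi_1(y)+(1/\epsilon+1/2)h^2.$$
This proves (3.1) for $N=1$.

STEP II (screening). The argument of $c_N$ in (3.1) is at most $3A+1$, and $1\le c_N(t)\le e^{t+1}$. Thus
$$V_*\le e^{3A+2}\min_mV_m\le R_0\min_mV_m.$$
Since $M\le e^{An}$, Lemma 1(ii) shows that $R_0^{-1}\le v_m/V_m\le R_0$ for all $m$, except with probability at most
$$2M\exp\{-n_0(\log R_0-1)/2\}\le2e^{-n}.$$
On this event $m^*\in\mathcal M$, and after rescaling, $1\le V_m\le R$ on $\mathcal M$.

Put $s=V_*/v_{m^*}$. Outside a further event of probability $2e^{-x}$,
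$$|s-1|\le C\sqrt{x/n},\qquad s-1-\log s\le Cx/n.\tag{5.1}$$
From now on we condition on a first fold with these properties.

STEP III (the sequential weights). Set
$$\omega=\frac{\eta^3}{72K_0R},\qquad \mu=\frac{\omega\tau}{1024R^2},\qquad t_*=\frac{2L/n_1+C_1x/n}{1-5\eta},$$
where $C_1$ is fixed in (5.4) below. Let $c_*=\Phi_\tau^{-1}(t_*)$ and $y_*=\log c_*$. Let $\kappa$ be the largest element of $\mathcal K$ not exceeding $\varphi_\tau'(y_*)=1-\tau/c_*$. The affine function
$$T(y)=\kappa y+(1-\kappa)\log\frac\tau{1-\kappa}+1-\tau-\kappa$$
is the tangent to $\varphi_\tau$ at $\log\{\tau/(1-\kappa)\}\in[0,y_*]$. We have $\varphi_\tau'(y_*)-\kappa\le\eta$ and $y_*\le4t_*$. Using also (2.1), we obtain
$$T(y_*)\ge(1-4\eta)t_*,\qquad 0\le\kappa-1+\tau\le1-1/c_*\le\sqrt{2t_*}.\tag{5.2}$$

Let $z_*=e_*/\|e_*\|$. For $i\le n_1$, apply Lemma 3 to $w=w^{\kappa,i}$, and call the resulting objects $u^i$ and $z_i$. Take the minimizer of least Euclidean norm, and take $z_i=z_*$ if $e_{u^i}=0$. These objects depend only on the true law and on the observations preceding $i$.

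Put $U_i=Q_\tau(u^i)\in[\tau,R]$ and $d_i=\|e_{u^i}-e_*\|$. Since $\|e_*\|\ge1$, we have $\|z_i-z_*\|\le2d_i$. Let $\bar U$ be the geometric mean of the $U_i$, and let $\bar d^{\,2}=n_1^{-1}\sum_id_i^2$.

By Lemma 3, each of the variables
$$\Big(\frac\tau{1-\kappa}\Big)^{(1-\kappa)/2}U_i^{\kappa/2}\,e^{(1-\tau)z_i(i)^2/2}\sum_mw_m^{\kappa,i}\ell_m(i)^\kappa$$
has conditional mean at most one given the past. Their product is thus at most $e^x$ with probability at least $1-e^{-x}$. The mixture terms telescope:
$$\prod_i\sum_mw_m^{\kappa,i}\ell_m(i)^\kappa=\sum_m\pi'_m\prod_i\ell_m(i)^\kappa\ge e^{-L}\prod_i\ell_{m^*}(i)^\kappa.$$
Now use $2\log\ell_{m^*}=\log s-\log V_*-sz_*^2$. Taking logarithms and rearranging gives
$$\begin{aligned}T\Big(\log\frac{\bar U}{V_*}\Big)\le{}&\frac{2(L+x)}{n_1}+\kappa(s-1-\log s)+\frac{1-\tau}{n_1}\sum_i\{z_*(i)^2-z_i(i)^2\}\\&+\frac{\kappa s-1+\tau}{n_1}\sum_i\{z_*(i)^2-1\}.\end{aligned}\tag{5.3}$$

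For the first sum, apply Lemma 1(i) conditionally to $g=z_*-z_i$ and $h=z_*+z_i$. Here $\langle g,h\rangle=0$ and $\|g\|^2\|h\|^2\le16d_i^2$. With probability at least $1-e^{-x}$,
$$\sum_i\{z_*(i)^2-z_i(i)^2\}\le64\mu\sum_id_i^2+x/\mu.$$
By Lemma 1(ii), (5.1) and (5.2), the last term of (5.3) is at most
$$C(\sqrt{t_*}+\sqrt{x/n})\sqrt{x/n}\le\eta t_*+Cx/n$$
with probability at least $1-2e^{-x}$. None of these constants involves $t_*$. Hence, for some $C_1=C_1(\epsilon,A)$,
$$T\Big(\log\frac{\bar U}{V_*}\Big)\le\frac{2L}{n_1}+\frac{C_1x}n+\eta t_*+64\mu\bar d^{\,2}\le T(y_*)+64\mu\bar d^{\,2}.\tag{5.4}$$
The slope of $T$ is at least $1/4$, so $\bar U\le c_*V_*\exp(256\mu\bar d^{\,2})$. Since $\bar U\le R$, it follows that
$$\bar U\le c_*V_*+256R\mu\bar d^{\,2}=c_*V_*+\frac{\omega\tau}{4R}\bar d^{\,2}.\tag{5.5}$$

STEP IV (a good weight vector near $\bar w$). Define probabilities $a_i\propto1/U_i$. The harmonic mean does not exceed the geometric mean, so $\sum_ia_iU_i\le\bar U$. Also $\tau/R\le n_1a_i\le R/\tau$. Let $\mathbf 1_*$ be the unit mass at $m^*$, and put
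$$u^*=(1-\omega)\sum_ia_iu^i+\omega\mathbf 1_*.$$
By the convexity of $Q_\tau$, (2.3), the bound $1-\tau\ge1/4$ and (5.5),
$$Q_\tau(u^*)\le(1-\omega)\sum_ia_i\Big(U_i-\frac\omega4d_i^2\Big)+\omega V_*\le(1-\omega)\Big(\bar U-\frac{\omega\tau}{4R}\bar d^{\,2}\Big)+\omega V_*\le c_*V_*.$$
Moreover, $\sum_ia_iu^i\le2|\mathcal K|(R/\tau)^2\bar w$ and $\bar w_{m^*}\ge e^{-L}/2$. The convexity of KL therefore gives
$$\mathrm{KL}(u^*\|\bar w)\le C+\omega L.$$

STEP V (conclusion). The vector $u^*$ does not depend on folds 3 and 4, and $2\omega/\lambda\le\eta/n$. Since $V_*\ge1$, Lemma 4 gives
$$V(\widehat f)/V_*\le c':=c_*+(\eta L+Cx)/n.$$
The function $\Phi_\tau$ is 1-Lipschitz on $[1,\infty)$. By (2.1), $\Phi_{1/N}\le(1+12\eta)\Phi_\tau$. Finally, $n_1\ge(1-4\eta)n$ for large $n$. Thus
$$\Phi_{1/N}(c')\le(1+12\eta)\Big\{\frac2{(1-5\eta)(1-4\eta)}+\eta\Big\}\frac Ln+\frac{Cx}n\le\frac{(2+\epsilon)L+Cx}n.$$
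The total failure probability is at most $12e^{-x}$, which completes the proof. ∎

**Proof of Theorem 3:** We hide one good candidate among exchangeable ones. Its conditional law is an exponential tilt of theirs, as in the analysis of Gaussian random codebooks (Dembo and Kontoyiannis, 2002).

STEP I (construction). Put
$$L=\log|\mathcal J|,\quad \gamma=1/N,\quad t=(2-\epsilon/2)L/n,\quad c=c_N(t),\quad \delta=1-1/c,$$
$$a=\frac{(1-\gamma)c}{1-\gamma/c},\qquad b=\frac{c-1}{1-\gamma/c}.$$
These numbers satisfy
$$a+\gamma b=c,\qquad a\delta=(1-\gamma)b,\qquad a/c^2+b/c=1.\tag{5.6}$$
Let $J=\lceil(56/\epsilon)^2\rceil$, $\zeta=J^{-1/2}$ and $\Gamma=b^2/\{\zeta(c-1)\}$.

Let $Z,\xi_1,\dots,\xi_M$ be independent $N(0,1)$, and let $W\sim N(0,\Gamma)$ be independent of them. Under $P_0$, set $Y=\sqrt aZ+W$ and let the $m$-th covariate be $W-\sqrt b\,\xi_m$. Under $P_j$, for $j\in\mathcal J$, replace $\xi_j$ by
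$$\widetilde\xi_j=\xi_j/\sqrt c-\sqrt{(1-\gamma)\delta}\,Z.$$
For $w\in\mathbb R^M$, put $r^2=\sum_mw_m^2$ and $s=\sum_mw_m$. Under $P_j$,
$$V\Big(\sum_mw_mf_m\Big)=a(1-\delta w_j)^2+b(r^2-\delta w_j^2)+\Gamma(1-s)^2.\tag{5.7}$$
In particular $V_j=1$, while $V_m=a+b>1$ for $m\ne j$.

STEP II (the good candidate cannot be found). Reveal all values of $(Z,W)$ to the statistician. Under $P_j$, the log likelihood ratio of $P_j$ to $P_0$ for one observation is $(\log c+\widetilde\xi_j^2-\xi_j^2)/2$. We have $E\widetilde\xi_j^2=1-\gamma\delta$ and $(E\xi_j\widetilde\xi_j)^2=1-\delta$. So the mean of this variable is $\Phi_\gamma(c)/2=t/2$. Its variance is $(1-\gamma)\delta+\gamma^2\delta^2/2$, which is at most $t$ by (2.1).

The log likelihood ratio of the whole sample thus has mean $(1-\epsilon/4)L$ and variance at most $2L$. It exceeds $(1-\epsilon/8)L$ with $P_j$-probability at most $128/(\epsilon^2L)$.

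Let $\mathcal L$ contain the indices of the $\min(J,M)$ largest $|\widehat w_m|$. A change of measure gives
$$\frac1{|\mathcal J|}\sum_{j\in\mathcal J}P_j(j\in\mathcal L)\le\frac{128}{\epsilon^2L}+e^{-\epsilon L/8}\sum_{j\in\mathcal J}P_0(j\in\mathcal L)\le\frac{128}{\epsilon^2L}+Je^{-\epsilon L/8}\le\frac{C_\epsilon}L.$$
Fix $j\in\mathcal J$ with $P_j(j\in\mathcal L)\le C_\epsilon/L$.

STEP III (the error when $j\notin\mathcal L$). Write $w=\widehat w$. Then $|w_j|\le\zeta r$, and the Cauchy–Schwarz inequality gives $r^2\ge\gamma s^2$. Using (5.7), $a\delta\le b$ and $2r\le1+r^2$, we obtain
$$V(\widehat f)\ge a-\zeta b+(1-2\zeta)b\gamma s^2+\Gamma(1-s)^2.$$
For $B\ge0$, we have $Bs^2+\Gamma(1-s)^2\ge B\Gamma/(B+\Gamma)\ge B-B^2/\Gamma$. By (5.6), it follows that
$$V(\widehat f)\ge c-3\zeta b-b^2/\Gamma.$$
If $N\ge2$, then $b\le2(c-1)$. If $N=1$, then $w_j=0$, and the same calculation holds without the term $3\zeta b$. In both cases,
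$$V(\widehat f)\ge1+(1-7\zeta)(c-1)\ge c^{1-7\zeta}.$$
Since $\varphi_\gamma'$ is concave and nonnegative, $\varphi_\gamma(\rho y)\ge\rho^2\varphi_\gamma(y)$ for $0\le\rho\le1$. Hence
$$\Phi_\gamma\{V(\widehat f)\}\ge(1-14\zeta)t>(2-\epsilon)L/n,$$
which proves (i).

STEP IV (part (ii)). For an integer $k\ge1$, let $\mathcal J_k=\{m:L'_m\le k\}$. Apply (i) to $\mathcal J_k$, with $\epsilon/2$ in place of $\epsilon$. If $|\mathcal J_k|$ exceeds a constant $M_0(\epsilon)$, the event in (i) has probability greater than $1/2$. It then meets the event assumed in (ii), which forces $(2-\epsilon/2)\log|\mathcal J_k|<2k$.

Thus $|\mathcal J_k|\le M_0e^{(1+\epsilon/2)k}$ for all $k$. Consequently,
$$\sum_me^{-(1+\epsilon)L'_m}\le\sum_{k\ge1}|\mathcal J_k|e^{-(1+\epsilon)(k-1)}\le C_\epsilon.\qquad∎$$

**Proof of Theorem 4:** Fit each $S\in\mathcal S$ by least squares on the first $n'=\lceil\epsilon n/10\rceil$ observations, and call the fit $\widehat f_S$. The population residual of $S$ is independent of the covariates in $S$. Hence, for $k=|S|$, the ratio $V(\widehat f_S)/V_S$ has the classical law $1+\chi^2_k/\chi^2_{n'-k+1}$.

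Fix the set $S$ attaining the minimum in the theorem. Since $k\le n'/4$, Lemma 1(ii) gives $V(\widehat f_S)\le V_Se^{C(k+x)/n}$ with probability at least $1-4e^{-x}$.

Take $\pi_S\propto e^{-|S|}\binom p{|S|}^{-1}$ on $\mathcal S$. Then, for large $n$,
$$\log(1/\pi_S)\le\log\binom p{|S|}+|S|+1\le(2A+2)(n-n').$$
Conditionally on the fits, apply Theorem 2 to the remaining observations with parameters $(\epsilon/2,\,2A+2)$. For large $n$ we have $(2+\epsilon/2)n/(n-n')\le2+\epsilon$. Finally, $e^hc_N(t)\le c_N(t+h)$ for $h\ge0$, because $\varphi'_{1/N}\le1$. These facts give the result. ∎

**Proof of Theorem 5:** Rescale so that $\sigma=1$. Put $L=\log M$ and $R=4K$, and take $K_0$ from Lemma 1. Define $\eta,\nu,\tau,n_0,n_1,\lambda$ and $\omega$ by the same formulas as before. Set $\tau'=\tau+\eta$ and $\theta=1-\tau-2\eta$.

Let $m^*$ be the best candidate in (C2), with prediction error $V_*$. Below, $C'$ denotes constants that depend only on $K$, and $\rho\in(0,1)$ is chosen sufficiently small in terms of $(\epsilon,K)$. We replace Stages 1 and 2 by a localized version, in the spirit of Lecué and Mendelson (2009).

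Let $\widetilde m$ minimize $v_m$, and let $\mathcal M=\{m:v_m\le2K\}\cup\{\widetilde m\}$. Let $\mathcal M'$ contain those $m\in\mathcal M$ for which $e_m-e_{\widetilde m}$ has sample norm at most $\rho$ on fold 1. On fold 2, define the probability vectors
$$w^i_m\propto\exp\Big\{-\frac\theta2\sum_{l<i}e_m(l)^2\Big\},\qquad m\in\mathcal M'.$$
Let $\bar w$ be the average of $n_1^{-1}\sum_iw^i$ and the uniform vector on $\mathcal M$. Stages 3 and 4 are unchanged.

Put $\delta=\rho^2/(128K)$. Since $L+x\le n/C$, Lemma 1(i) and a union bound give the following with probability at least $1-e^{-x}$. On fold 1, the sample squared norms of all $e_m$ and all $e_m-e_{m'}$ are within a factor $1\pm\delta$ of their means. On this event:

- $m^*\in\mathcal M$, and $V_m\le R$ on $\mathcal M$;
- $V_{\widetilde m}\le V_*+4K\delta$;
- the errors indexed by $\mathcal M'$ have diameter at most $4\rho$.

STEP I ($m^*\notin\mathcal M'$). In this case $\|e_*-e_{\widetilde m}\|^2\ge\rho^2/2$. Let $u^*$ put mass $1/2$ on each of $m^*$ and $\widetilde m$. By (2.3),
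$$Q_\tau(u^*)\le V_*+2K\delta-\rho^2/32=V_*-\rho^2/64.$$
Also $\mathrm{KL}(u^*\|\bar w)\le L+\log2$. For $C$ large enough, Lemma 4 gives $V(\widehat f)\le V_*$.

STEP II ($m^*\in\mathcal M'$; one observation). Let $u^i$ minimize $Q_{\tau'}$ subject to $u\le2w^i$. For $m\in\mathcal M'$, put
$$r=e_{u^i},\quad g_m=e_m-r,\quad q_m=2\langle r,g_m\rangle+\tau'\|g_m\|^2,\quad \Delta_m=e_m^2-r^2=g_m(2r+g_m).$$
Both $\|g_m\|$ and $\|r-e_*\|$ are at most $4\rho$. Hence $|q_m|\le C'\rho$ and $|2\langle e_*,g_m\rangle-q_m|\le C'\rho\|g_m\|$. By (C2) and Hölder's inequality,
$$E\Delta_m=q_m+(1-\tau')\|g_m\|^2,$$
$$\tfrac14E\Delta_m^2\le E(e_*^2g_m^2)+C'\rho\|g_m\|^2\le(1+C'\rho)\|g_m\|^2+Kq_m^2.$$
In addition, $E|\Delta_m|^k\le(C'k\|g_m\|)^k$ for all $k\ge1$. For small $\rho$, this implies $E(|\Delta_m|^3e^{|\Delta_m|})\le C'\|g_m\|^3$.

Since $1-\tau'-\theta=\eta$ and $1/4\le\theta\le1$, Taylor's formula gives
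$$Ee^{-\theta\Delta_m/2}\le1-\frac\theta2\big\{q_m-Kq_m^2+(\eta-C'\rho)\|g_m\|^2\big\}\le1-\frac\theta2q_m(1-Kq_m).$$
For small $\rho$, the vector $u'_m\propto w^i_m(1-Kq_m)$ is a probability vector with $u'\le2w^i$. Lemma 2 then yields
$$\sum_mw^i_mq_m(1-Kq_m)\ge(1-C'\rho)\tau'D(u^i)\ge\tau D(u^i).$$
Consequently, $\sum_mw^i_mEe^{-\theta\Delta_m/2}\le e^{-\theta\tau D(u^i)/2}$.

STEP III ($m^*\in\mathcal M'$; all observations). Multiply over $i$, telescope the mixture terms and apply Markov's inequality, as in the proof of Theorem 2. With probability at least $1-e^{-x}$,
$$\sum_i\{e_{u^i}(i)^2-e_*(i)^2+\tau D(u^i)\}\le2(L+x)/\theta.$$
Put $d_i=\|e_{u^i}-e_*\|$. Apply Lemma 1(i) conditionally to $(e_*-e_{u^i})(e_*+e_{u^i})$ with $\mu=\omega/(16K_0R)$. Outside a further event of probability $e^{-x}$,
$$\frac1{n_1}\sum_i\Big\{Q_\tau(u^i)-\frac\omega4d_i^2\Big\}\le V_*+\frac{2L}{\theta n_1}+\frac{Cx}n.$$
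Let $u^*=(1-\omega)n_1^{-1}\sum_iu^i+\omega\mathbf 1_*$. By convexity and (2.3), $Q_\tau(u^*)$ is at most the right-hand side of this display. Also $\mathrm{KL}(u^*\|\bar w)\le C+\omega L$. Lemma 4 now gives
$$V(\widehat f)\le V_*+\Big\{\frac2{\theta(1-4\eta)}+\eta\Big\}\frac Ln+\frac{Cx}n.$$
Since $\theta\ge(1-1/N)(1-10\eta)$, the factor in braces is at most $(2+\epsilon)/(1-1/N)$. This completes the proof. ∎

## Section 6: Concluding Remarks

For Gaussian data, one equation gives the worst case price of selection, of averaging $N$ models, and of unrestricted averaging. It also identifies the leading penalty of the extended BIC as the exact out-of-sample cost of not knowing the best model.

The results have limits. They describe the best possible averaging rule, and we make no claim that SMA attains the bound. The constants $C$ are large, so the bounds are sharp only to first order. When $\log M/n\to\infty$, the term involving $N$ is smaller than the error term in Theorem 1. The procedure examines every candidate, so Theorem 4 is a statistical statement and does not provide a fast algorithm for all subsets. The exact law for non-Gaussian data with $\log M\asymp n$ is not addressed here.
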